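# Communities Seen Only by Triangles: A Single Tractable Density in the Superimposed Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motif-based clustering is meant to find communities that edges do not reveal. Its guarantees in the superimposed stochastic block model, however, rely on a signal that is already present in pairs of vertices. We study the two-community model in which triples carry a signal and pairs do not. Its computational difficulty is not monotone in the density. Let $d$ be the order of the average degree, and suppose that triangles supply at least a constant fraction of the edges. The communities can be recovered whenever $\log n\ll d\ll n$, and in polynomial time when $d\asymp\sqrt n$. Away from that density, the polynomial degree needed to detect them has order $n/d^2+d^2/n$. We prove this up to constant factors, for polynomial degrees up to $n/\log n$, and give a matching recovery algorithm for $n^{1/4}\ll d\ll n^{3/4}$. The first term is the known cost of noisy 3-XOR. The second is created by superimposition: more informative triangles make the problem harder. The lower bound holds even with no ordinary edges, because above degree $\sqrt n$ random triangles perturb low-degree polynomials as much as independent edges do.

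## 1 Introduction

Higher-order spectral clustering replaces the adjacency matrix of a network by a matrix that counts the triangles through each pair of vertices (Benson et al. 2016). To analyze it, Paul, Milenkovic and Chen (2018) introduced the superimposed stochastic block model (SupSBM). Random hyperedges are drawn as triangles and overlaid with random edges, and the observer is not told which triangles were hyperedges. Their guarantee uses an eigenvalue gap of the expected triangle matrix. That gap exists because two vertices of the same community share more hyperedges than other pairs do.

We ask what happens when the signal is present in triples only. Can the communities still be found from the graph, and does it help to have more triangles?

When the hyperedges are observed, the answer is known. With two communities the problem is a form of noisy 3-XOR. It is solvable in polynomial time from about $n^{3/2}$ hyperedges (Feldman et al. 2015). With $m$ hyperedges below that scale, time $n^{O(n^3/m^2)}$ suffices, and there are matching low-degree lower bounds (Kunisky 2024; Mao 2026a; Schmidhuber and Hastings 2026). More hyperedges always help.

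Work on projected hypergraphs has addressed other questions. Gaudio and Joshi (2023) recover communities from a projection with pairwise signal. Bresler et al. (2025) show that most hyperedges can be reconstructed at degree $n^\delta$ if $\delta<1/2$, and almost none if $\delta>1/2$. Gong et al. (2025) treat noisy projections. Bresler et al. (2023) plant a dense subgraph in a random graph with extra triangles, and van der Poel et al. (2026) recover a planted triangle-dense subgraph. Thus the XOR algorithms become efficient at the very density where their input can no longer be reconstructed. To our knowledge, no earlier result covers the projected problem at or above that density.

We show that one parameter $\ell$, defined in (2.2), governs the problem. Detection requires polynomials of degree $\Theta(\ell)$. Recovery is possible in time $n^{O(\ell)}$ when $\ell=o(\sqrt n)$. The parameter is bounded only at degree of order $\sqrt n$.

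The main obstacle is dependence. The $\binom n3$ triangle statistics are functions of only $\binom n2$ edges, and the edges are dependent even when there are no communities. Our algorithm adapts the chains of small hypergraphs of Li (2025) and Mao (2026a), evaluated by color coding (Alon et al. 1995; Hopkins and Steurer 2017). Those analyses use independent observations, so a new moment bound is needed. Our lower bound is in the low-degree framework (Kunisky et al. 2019), which Rush et al. (2022) applied to other non-product null models. As in Sohn and Wein (2025), we use Bessel's inequality in the latent variables. The new step is an inequality that converts random triangles into edge noise.

Section 2 defines the model, Section 3 states the results, and Section 4 lists open questions. The theorems are proved in Appendix A and the supporting lemmas in Appendix B.

## 2 Superimposed block models without pairwise signal

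Let $n$ be even, and let $x\in\{\pm1\}^n$ be a balanced vector of community labels, so that $\sum_i x_i=0$. For a triple $T=\{i,j,k\}$ write $x_T=x_ix_jx_k$. We say that a pair or triple has *rate* $\rho$ if it is included with probability $1-\exp(-\rho)$, independently of all others.

With two communities, every symmetric choice of triangle rates has the form
$$q\,\{1+\gamma_1(x_i+x_j+x_k)+\gamma_2(x_ix_j+x_ix_k+x_jx_k)+\gamma\, x_ix_jx_k\}.$$
The clustering guarantee of Paul et al. (2018) concerns $\gamma_1=\gamma=0$. Averaging over $x_k$ leaves $q\{1+\gamma_1(x_i+x_j)+\gamma_2x_ix_j\}$, which is constant exactly when $\gamma_1=\gamma_2=0$. The absence of pairwise signal therefore forces the following model.

Fix $\gamma\in(0,1)$. In the **parity SupSBM**, each pair is included at rate $p\ge0$, and each triple $T$ is included as a hyperedge at rate $q(1+\gamma x_T)$. We observe the simple graph $G$ formed by the included pairs and the sides of the hyperedges. Its adjacency matrix is $A$. By balance, the total rate at which the pair $ij$ is covered equals
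$$p+(n-2)q-\gamma q(x_i+x_j). \tag{2.1}$$
We write $\mathbb P_x$ for the law of $G$, and $\mathbb P$ for its average over balanced $x$. The null law $\mathbb P_0$ gives every triple rate $q$.

Put $\Delta_e=np$, $\Delta_t=n^2q$ and $\lambda=p+nq$. We assume throughout that $\Delta_t\ge1$, that $\lambda=o(1)$, and that the parameters are known. Define
$$\ell=\frac{n}{\Delta_t^2}+\frac{(\Delta_e+\Delta_t)^6}{n\Delta_t^4}=\frac{q^2+\lambda^6}{n^3q^4}. \tag{2.2}$$
We always have $\ell\ge2$. Moreover, $\ell$ is bounded if and only if $\Delta_t\asymp\sqrt n$ and $\Delta_e=O(\sqrt n)$.

## 3 Analysis of community detection

### 3.1 Notation

The letters $C$ and $c$ denote positive constants that depend only on $\gamma$ and may change from line to line. All statements are for large $n$. The misclustering rate of an estimate $\hat x$ is $R=n^{-1}\#\{i:\hat x_i\ne x_i\}$.

Let $\bar p=1-\exp(-p-(n-2)q)$. Put $\bar A_{ij}=A_{ij}-\bar p$ for $i\ne j$, and $\bar A_{ii}=0$. We use centered versions of the signed triangles of Bubeck et al. (2016):
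$$Y_T=\prod_{e\subset T}\bar A_e-q(1-\bar p)^3,\qquad \mu=\gamma q(1-\bar p)^3 .$$
Let $z$ stand for either $x$ or $0$. By (2.1), and by conditioning on whether $T$ is a hyperedge,
$$\mathbb E_z\bar A_e=O(q),\qquad \mathbb E_z\bar A_e^2=O(\lambda),\qquad \mathbb E_zY_T=\mu z_T+O(q^2). \tag{3.1}$$
These estimates persist if we condition on the absence of boundedly many triples through each pair, other than $T$ itself in the third estimate.

This suggests the origin of (2.2). Each $Y_T$ has variance of order $q+\lambda^3$. If these variables were independent, they would be worth $m=n^3q^2/(q+\lambda^3)$ noisy parity equations, and $\ell\asymp n^3/m^2$.

We identify a graph with its edge set and a triple with its three sides. For a pair or triple $b$, define
$$\nabla_bf(G)=f(G\cup b)-f(G).$$
These operators commute and satisfy
$$\nabla_b^2=-\nabla_b,\qquad I+\nabla_T=\prod_{e\subset T}(I+\nabla_e). \tag{3.2}$$
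For a set $\alpha$ of pairs, write $\nabla^\alpha=\prod_{e\in\alpha}\nabla_e$ and $f_\alpha=\mathbb E_0\nabla^\alpha f$. Define $\nabla^{\mathcal C}$ and $f_{\mathcal C}$ in the same way for a set $\mathcal C$ of triples.

In the orthonormal product basis of the inclusion indicators, the coefficient of $f$ at $\mathcal C$ is $(\exp(q)-1)^{|\mathcal C|/2}f_{\mathcal C}$, and similarly for pairs. Bessel's inequality gives
$$\sum_\alpha p^{|\alpha|}f_\alpha^2\le\mathbb E_0f^2,\qquad \sum_{\mathcal C}q^{|\mathcal C|}f_{\mathcal C}^2\le\mathbb E_0f^2. \tag{3.3}$$

### 3.2 Recovery without computational constraints

For $y\in\{\pm1\}^n$, let $S(y)=\sum_Ty_TY_T$.

**Theorem 1.** *Let $\varepsilon_n=(\ell/n)^{1/4}+(\log n)/\Delta_t$. Under $\mathbb P_z$, for $z=x$ or $z=0$,*
$$\max_y\left|\frac{6S(y)}{\mu n^3}-\Big(\frac{\langle z,y\rangle}{n}\Big)^3\right|=O_P(\varepsilon_n).$$
*In particular, under $\mathbb P_x$ a maximizer of $S$ has $R=O_P(\varepsilon_n)$.*

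When $\varepsilon_n\to0$, the theorem also shows that recovery is at least as hard as detection. If an estimate satisfies $|\langle x,\hat x\rangle|\ge\eta n$ with high probability for a fixed $\eta>0$, then comparing $|S(\hat x)|$ with $\eta^3\mu n^3/12$ distinguishes $\mathbb P$ from $\mathbb P_0$.

### 3.3 Recovery by counting rings of triangles

Fix integers $B\ge2$ and $L\ge1$, and put $s=4BL\le n/4$. Arrange $s$ *nodes* on a cycle. Cut the cycle into $L$ segments, each made of four consecutive blocks of $B$ nodes. In every segment, join block 1 to block 3 and block 2 to block 4 by independent uniform perfect matchings, whose edges we call *chords*. The result is a cubic, triangle-free, 2-connected graph. We call its edges *links*.

Label the links by distinct, uniformly random vertices of $[n]$. Each node then gives a triple, namely the labels of its three links. This set of triples is an *unrooted pattern* $H$.

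For a pattern *rooted at $u$*, first subdivide the cycle link between the last and first segments by a new node. Label the links by vertices other than $u$, and let $u$ be the third member of the new node's triple.

Let $\alpha(H)$ be the union of the triples of $H$. Its only triangles are these triples, and they are edge-disjoint. The root has degree 2, and all other vertices have degree 4. The product $x^H=\prod_{T\in H}x_T$ equals $1$ for unrooted patterns and $x_u$ for rooted ones. With $Y^H=\prod_{T\in H}Y_T$, define
$$F=\mu^{-s}\operatorname{Ave}_{H\text{ unrooted}}Y^H,\qquad F_u=\mu^{-s-1}\operatorname{Ave}_{H\text{ rooted at }u}Y^H .$$
The algorithm estimates $x_u$ by the sign of an approximation to $F_u$.

**Theorem 2.** *If $\ell=o(\sqrt n)$, a randomized algorithm using $n^{O(\ell)}$ arithmetic operations achieves, for every balanced $x$,*
$$\mathbb E_xR\le C\big(\sqrt{\ell/n}+\ell^2/n\big).$$

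It matters that no logarithm is lost in the exponent. Since $\ell\ge2$, no choice of density could compensate for such a loss.

### 3.4 Random triangles as edge noise

The first inequality in (3.3) is useless when $p=0$. The next result shows that the triangles can take the place of the missing edges. The degree of a polynomial always means its degree in the entries of $A$.

**Theorem 3.** *If $f$ has degree at most $D\le c\Delta_t^2/n$, then for every $m\ge1$ and every $p\ge0$,*
$$\sum_{|\alpha|=m}f_\alpha^2\le\Big(\frac{C}{nq}\Big)^m\,\mathbb E_0f^2 .$$

Up to the constant $C$, this is the bound that independent edges of rate $nq$ would give. The theorem does not involve the communities, so it can be used for other signals planted in a union of random triangles.

### 3.5 The degree threshold

The degree-$D$ advantage is
$$\operatorname{Adv}_D=\sup\{|\mathbb E_{\mathbb P}f-\mathbb E_0f|:\ \deg f\le D,\ \mathbb E_0f^2\le1\}.$$
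If it tends to zero, the communities shift the mean of every such polynomial by a vanishing fraction of its null standard deviation. Our main result locates the degree at which this stops being true.

**Theorem 4.** *(a) If $\ell\to\infty$ and $D\le\min\{c\ell,\ n/\log n\}$, then $\operatorname{Adv}_D\to0$.*

*(b) If $\ell=o(n)$ and $D\ge C\ell$, then $\operatorname{Adv}_D\ge2^{\ell}$.*

When $\Delta_e=O(\Delta_t)$, the average degree has order $d=\Delta_t$, and $\ell\asymp n/d^2+d^2/n$. The theorems then give the following picture.

**Corollary.** *Suppose $\Delta_e=O(\Delta_t)$ and put $d=\Delta_t$.*

1. *If $\log n\ll d\ll n$, the communities can be recovered with $R\to0$ in probability.*
2. *If $d\asymp\sqrt n$, this can be done in polynomial time, with $\mathbb E_xR=O(n^{-1/2})$.*
3. *If $d=n^\delta$ with $0<\delta<1$ and $\delta\ne1/2$, the advantage passes from $o(1)$ to infinity at degree $\Theta(n^{|2\delta-1|})$.*
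4. *If $d=n^\delta$ with $1/4<\delta<3/4$, recovery with $R\to0$ takes time $\exp(O(n^{|2\delta-1|}\log n))$.*

### 3.6 Remarks

For $1/2<\delta<1$, the communities can be found in polynomial time from the hyperedges, and they remain statistically recoverable from the graph. Superimposition alone raises the required degree to $n^{2\delta-1}$. The densities $d$ and $n/d$ are equally hard in this sense.

Paul et al. (2018) keep a double edge when a pair is produced by both layers, whereas we merge it. For $\Delta_e=O(\Delta_t)$, the Corollary holds under their convention too. The upper bounds apply after merging, which at most doubles polynomial degrees. For the lower bound, average the polynomial over the edge layer and apply Theorem 4(a) with $p=0$. This changes $\ell$ only by a constant factor.

Theorem 4(a) is an unconditional statement about polynomials. It is evidence for a lower bound on running time, not a proof of one. The general low-degree conjecture is known to have counterexamples (Mao 2026b).

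## 4 Conclusion and future directions

When only triples carry the community signal, the SupSBM has a single scale of density at which the degree threshold is bounded, and recovery takes polynomial time there. In sparser graphs there are too few informative triangles. In denser graphs, their sides create so many accidental triangles that the problem becomes harder again.

We have not proved a recovery algorithm running in time $n^{O(\ell)}$ when $\ell$ is of order $\sqrt n$ or larger, although Theorem 4 identifies the degree threshold there. It would also be valuable to derive the dense branch from the hardness of noisy 3-XOR by a reduction that exchanges $d$ and $n/d$.

## Appendix A

### Proof of Theorem 1

Give each pair or triple $b$ an independent Poisson process on $[0,1]$ with its rate $\rho_b$, and include $b$ if this process has an arrival. Let $(\mathcal F_\tau)$ be the resulting filtration. Put
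$$V=\max_y\sum_b\rho_b(\nabla_bS(y))^2,\qquad J=\max_{y,b}|\nabla_bS(y)|.$$

**Lemma 1.** *We have $\mathbb E_zV\le Cn^3(q+\lambda^3)$ and $\mathbb E_zJ\le C(n\lambda^2+\log n)$.*

The martingale $M_\tau=\mathbb E_z[S(y)\mid\mathcal F_\tau]$ is a compensated sum of jumps. An arrival of $b$ at time $\tau$ changes it by $\mathbb E_z[\nabla_bS(y)\mid\mathcal F_{\tau-}]$. By Jensen's inequality, its predictable variation satisfies
$$\langle M\rangle_1\le V^*:=\int_0^1\mathbb E_z[V\mid\mathcal F_\tau]\,d\tau .$$
Fix $K>1$. By the inequalities of Markov and Doob, with probability at least $1-2/K$ we have $V^*\le K\mathbb E_zV$ and $\mathbb E_z[J\mid\mathcal F_\tau]\le K\mathbb E_zJ$ for all $\tau$. This event does not depend on $y$. Stop $M$ when the second condition first fails.

We use Freedman's inequality in continuous time (van de Geer 1995). If the jumps of $M$ are bounded by $a$, then
$$\mathbb P(|M_1-M_0|\ge r,\ \langle M\rangle_1\le v)\le2\exp\{-r^2/(2v+2ar)\}.$$
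A union bound over the $2^n$ vectors $y$ gives
$$\max_y|S(y)-\mathbb E_zS(y)|=O_P\big(\sqrt{n\,\mathbb E_zV}+n\,\mathbb E_zJ\big).$$
After division by $n^3q$, the right side has order at most
$$\frac{\sqrt{q+\lambda^3}+\lambda^2}{nq}+\frac{\log n}{\Delta_t}=O(\varepsilon_n).$$
Finally, (3.1) gives $\mathbb E_zS(y)=\mu\langle z,y\rangle^3/6+O(n^2q)$. ∎

### Proof of Theorem 2

Put $w=q^{-2/3}\max\{q^{1/3},\lambda\}$, so that $w\le n^{1/2}\ell^{1/6}$. In the next two lemmas, $H$ and $H'$ are both unrooted or both rooted at $u$.

**Lemma 2.** *Suppose $\alpha(H)$ and $\alpha(H')$ share $m$ edges and $v$ vertices other than the root.*

*(a) We have $\mathbb E_xY^H=\mu^{|H|}(x^H+O(sq))$. If $v=0$, then $\mathbb E_xY^HY^{H'}=\mu^{2|H|}(1+O(sq))$.*

*(b) We have $|\mathbb E_xY^HY^{H'}|\le2\mu^{2|H|}C^vw^m$.*

*(c) We have $|\mathbb E_0Y^HY^{H'}|\le\mu^{2|H|}C^sw^mq^{(s-3v)_+}$.*

**Lemma 3.** *Let $\beta$ be a subgraph of $\alpha(H)$, possibly with isolated vertices, that contains the root if there is one. Suppose it has $m$ edges, $v$ non-root vertices, and $\kappa$ components not containing the root. For a random pattern $H'$,*
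$$\Pr(\beta\subseteq\alpha(H'))\le C^vL^\kappa(B/n)^vB^{-2m/3}.$$

Since $wB^{-2/3}\le(n/B)^{1/2}(\ell/B)^{1/6}$, Lemma 3 gives
$$w^m\Pr(\beta\subseteq\alpha(H'))\le C^vL^\kappa(B/n)^{v-m/2}(\ell/B)^{m/6}. \tag{A.1}$$

Take $B=\lceil K\ell\rceil$ for a large constant $K$, and $L=\lceil(\log n)/B\rceil$. Then $4\log n\le s=O(\ell+\log n)$. By Lemma 2,
$$\mathbb E_xF_u=x_u+O(sq),\qquad \mu^{-2s-2}\operatorname{Ave}_{H,H'}|\mathbb E_xY^HY^{H'}|\le1+O(sq)+2\Sigma. \tag{A.2}$$
Here $\Sigma$ is the maximum over $H$ of the sum of the right side of (A.1), with a larger $C$, over all $\beta\subseteq\alpha(H)$ that contain $u$ and have $v\ge1$.

**Bounding $\Sigma$.** The right side of (A.1) factors over the components of $\beta$. Consider a component other than $\{u\}$, with $m$ edges and $v\le m+1$ non-root vertices. Let $\theta\ge0$ be the sum, over its vertices, of the degree in $\alpha(H)$ minus the degree in $\beta$.

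If the component avoids $u$, then $v-m/2=\theta/4$, and its factor is at most $CL\eta^m(B/n)^{\theta/4}$, where $\eta=CK^{-1/6}$. If it contains $u$, then $v-m/2=(\theta-2)/4$, and its factor is at most $C\eta^m(B/n)^{(\theta-2)/4}$.

If the component contains every non-root vertex, then $m\ge s$. Otherwise its non-root vertices label a nonempty proper set of links. By 2-connectivity, at least two nodes meet both this set and its complement. Each of the corresponding triples has two sides leaving the component, so $\theta\ge4$.

At most $C^m$ connected subgraphs with $m$ edges contain a given vertex. Choose $K$ so that $C\eta\le\exp(-1)$. The total weights of the components avoiding and containing $u$ are then, respectively,
$$\Sigma_0\le CsL\{B/n+\exp(-s)\}=O(s^2/n),\qquad \Sigma_1\le C\{\sqrt{B/n}+\sqrt n\exp(-s)\}.$$
Hence $\Sigma\le(1+\Sigma_1)\exp(\Sigma_0)-1$, and (A.2) yields
$$\mathbb E_x(F_u-x_u)^2\le C\big(\sqrt{\ell/n}+\ell^2/n\big). \tag{A.3}$$

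**Computation.** Let $N=O(s)$ be the number of links. Color the vertices independently and uniformly with $N$ colors. The links of a pattern receive distinct colors with probability $\pi=N!/N^N\ge\exp(-N)$. Restricting the sum in $F_u$ to such patterns and dividing by $\pi$ gives an unbiased estimate of $F_u$.

This restricted sum can be computed by dynamic programming along the cycle. The state consists of the labels of the first and current cycle links, together with the set of colors used. Each segment and its two matchings are enumerated directly. Distinct colors guarantee distinct labels, and the cost is $2^Nn^{O(B)}$.

Average the estimates from $\lceil n/\pi\rceil$ independent colorings. By the second bound in (A.2), this adds $O(1/n)$ to the mean squared error. Taking signs and applying (A.3) bounds $\mathbb E_xR$. The total cost is $\exp(O(s))\,n^{O(B)}=n^{O(\ell)}$. ∎

### Proof of Theorem 3

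Assume $\mathbb E_0f^2\le1$, which suffices by scaling. A product of more than $D$ operators $\nabla_b$ with disjoint edge sets annihilates $f$, because each monomial misses one of these sets. We may therefore assume $m\le D$. Note that $D=o(n)$.

Put $M_T=\sum_{e\subset T}\nabla_e$. By (3.2), $M_T$ equals $\nabla_T$ minus the four products of two or three of the operators $\nabla_e$ with $e\subset T$. Let $a,a',a''$ be distinct, uniformly random vertices outside a given set that contains $i$ and $j$. By exchangeability,
$$\nabla_{ij}=\operatorname{Ave}\Big[M_{ija}-\tfrac12M_{iaa'}-\tfrac12M_{jaa'}+\tfrac13M_{aa'a''}\Big]. \tag{A.4}$$
Signed combinations of triangles that sum to one edge are known as edge gadgets in the theory of fractional decompositions (Barber et al. 2017). Here the identity has nonlinear error terms, so we iterate it.

After substituting for each $M_T$, the right side of (A.4) has twenty terms, with coefficients of absolute value at most one. We call them *rules*. Each rule discards zero, one or two endpoints of $ij$, and completes the remaining endpoints to a triple with new vertices. A *terminal* rule replaces $\nabla_{ij}$ by the operator of this triple. A *branching* rule replaces it by the product of the operators of two or three sides.

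Start from $\nabla^\alpha$ with $|\alpha|=m$. Apply (A.4) repeatedly to the edge factors in first-in, first-out order, beginning with $\alpha$ in lexicographic order. Always draw vertices that have not appeared before. The factors keep disjoint edge sets, so any term with more than $D$ factors can be dropped. The process therefore ends, and each term uses $O(D)\le n/2$ vertices.

Call the sequence of rules in a surviving term a *scheme*. Suppose a scheme has $g$ branching rules and $t$ terminal rules, and discards $h$ endpoints in total. Then
$$m+g\le t\le\min\{m+2g,D\},\qquad h\le2(t+g).$$
The scheme draws a uniform sequence $\omega$ of $t+g+h$ distinct vertices outside $\alpha$. It ends with a set $\mathcal C(\alpha,\omega)$ of $t$ triples. Thus $f_\alpha$ is a sum over schemes of $\operatorname{Ave}_\omega f_{\mathcal C(\alpha,\omega)}$, with coefficients of absolute value at most one.

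**Lemma 4.** *For a fixed scheme, each set $\mathcal C$ arises from at most $C^tt^gn^h$ pairs $(\alpha,\omega)$.*

There are at least $(n/2)^{t+g+h}$ sequences $\omega$. Jensen's inequality, Lemma 4 and (3.3) give
$$\sum_{|\alpha|=m}\big(\operatorname{Ave}_\omega f_{\mathcal C(\alpha,\omega)}\big)^2\le C^t\Big(\frac tn\Big)^g(nq)^{-t}\le\Big(\frac C{nq}\Big)^m\Big(\frac{CD}{n^3q^2}\Big)^g .$$
The last step uses $t\le m+2g$ and $nq\le1$. There are at most $21^{m+3g}$ schemes with $g$ branching rules. Apply the triangle inequality in $\ell_2$ and sum over $g$. Since $n^3q^2=\Delta_t^2/n$, the series converges when $c$ is small. ∎

### Proof of Theorem 4

**Part (a).** Let $\deg f\le D$ and $\mathbb E_0f^2\le1$. Including $b$ at rate $\rho$ acts on functions by $I+(1-\exp(-\rho))\nabla_b=\exp(\rho\nabla_b)$. These operators commute, so
$$\mathbb E_xf=\mathbb E_0[\exp(\mathcal L_x)f],\qquad \mathcal L_x=\gamma q\sum_Tx_T\nabla_T. \tag{A.5}$$
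By (3.2) and balance, we can also write
$$\frac{\mathcal L_x}{\gamma q}=\sum_{i<j<k}x_ix_jx_k\nabla_{ij}\nabla_{ik}\nabla_{jk}+\sum_{j<k,\ i\ne j,k}x_ix_jx_k\nabla_{ij}\nabla_{ik}-\sum_{i\ne j}x_ix_jx_j\nabla_{ij}. \tag{A.6}$$
Expand $\mathcal L_x^r$ using either (A.6) or (A.5), reduce with $\nabla_b^2=-\nabla_b$, and average over balanced $x$. This defines coefficients
$$\operatorname{Ave}_x\mathcal L_x^r/r!=\sum_{|\alpha|\le3r}a_r(\alpha)\nabla^\alpha=\sum_{|\mathcal C|\le r}b_r(\mathcal C)\nabla^{\mathcal C}.$$
Consequently,
$$\mathbb E_{\mathbb P}f-\mathbb E_0f=\sum_{r\ge1}Z_r,\qquad Z_r=\sum_\alpha a_r(\alpha)f_\alpha=\sum_{\mathcal C}b_r(\mathcal C)f_{\mathcal C}.$$

**Lemma 5.** *For $1\le r\le n$, both $\sum_\alpha a_r(\alpha)^2$ and $\sum_{\mathcal C}b_r(\mathcal C)^2$ are at most $(Cq^2n^{3/2}r^{1/2})^r$.*

*The sparse case, $\lambda^3\le q$.* Here $\ell\le2/(n^3q^2)$, so $q\le n^{-3/2}$. For $r\le8D$, Lemma 5, (3.3) and the Cauchy–Schwarz inequality give
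$$|Z_r|\le(Cqn^{3/2}r^{1/2})^{r/2}\le(Cr/\ell)^{r/4}.$$
For $r>8D$, note that $f_{\mathcal C}=0$ unless some set of $D$ pairs contains a side of every triple of $\mathcal C$. There are at most $n^{2D}\binom{nD}{t}\le n^{2D+t}\exp(D)$ such sets $\mathcal C$ of size $t\le r$. Each has $|b_r(\mathcal C)|\le(qt)^r/r!\le(Cq)^r$. By (3.3),
$$Z_r^2\le C^rn^{2D}q^{2r}\sum_{t\le r}(n/q)^t\le C^rn^{2D}(nq)^r\le(Cn^{-1/4})^r .$$

*The dense case, $\lambda^3>q$.* Here $\ell\le2\lambda^6/(n^3q^4)$. We claim that
$$\sum_{|\alpha|=m}f_\alpha^2\le(C/\lambda)^m. \tag{A.7}$$
If $p\ge nq$, this follows from (3.3). If $p<nq$, then $\ell\le128\Delta_t^2/n$, and it follows from Theorem 3.

Since $f_\alpha=0$ for $|\alpha|>D$, Lemma 5 gives, for $r\le n$,
$$Z_r^2\le(Cq^2n^{3/2}r^{1/2})^r\lambda^{-\min\{3r,D\}}.$$
For $r\le D$, this yields $|Z_r|\le(Cr/\ell)^{r/4}$. For $D<r\le n$, it yields $Z_r^2\le(Cn^2q^2/\lambda)^r\le(C\lambda)^r$.

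Now let $r>n$. A graph with at most $D$ edges supports at most $CD^2$ terms of (A.6), so
$$|a_r(\alpha)|\le(CD^2q)^r/r!\le(C/\log^2n)^r.$$
There are at most $n^{2D}\le C^n$ such graphs. Each has $|f_\alpha|\le C^n$, by (A.7) and $\lambda\ge1/n$. Hence $|Z_r|\le(C/\log^2n)^r$.

In both cases,
$$\sum_{r\ge1}|Z_r|\le\sum_{1\le r\le8D}(Cr/\ell)^{r/4}+o(1).$$
For small $c$, the terms are dominated by $2^{-r}$, and each tends to zero. This proves (a).

**Part (b).** Use the unrooted statistic $F$ with $L=1$ and $B=\lceil K\ell\rceil$. It has degree $3s=O(\ell)$, and $\mathbb E_xF=1+o(1)$ by Lemma 2(a). A pattern has at most $C^s$ subgraphs, and each satisfies $m\le2v$. Lemma 2(c) and (A.1) give
$$\mathbb E_0F^2\le C^s\max_{m\le2v}\ q^{(s-3v)_+}(B/n)^{v-m/2}K^{-m/6}.$$
For large $n$ we have $q\le K^{-1/9}$ and $B/n\le K^{-1/3}$, so the maximum is at most $K^{-s/9}$. The constant $C$ does not depend on $K$. For large $K$ we therefore get $\mathbb E_0F^2\le4^{-s}$, and $\operatorname{Adv}_D\ge2^s(1-o(1))-1\ge2^\ell$. ∎

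## Appendix B

### Proof of Lemma 1

Let $W=\bar A\operatorname{diag}(y)\bar A$. The polynomial $S(y)$ is multilinear in $A$, and its derivative in $A_{ij}$ is $y_iy_jW_{ij}$. Two sides determine a triple. Therefore
$$|\nabla_eS(y)|\le|W_e|,\qquad |\nabla_TS(y)|\le\sum_{e\subset T}|W_e|+4 .$$
Moreover, $\|W\|_F^2=\sum_{i,j}y_iy_j(\bar A^2)_{ij}^2\le\operatorname{tr}\bar A^4$. It follows that $V\le C(\lambda\operatorname{tr}\bar A^4+n^3q)$.

To bound the expected weight of a closed walk of length four, condition on the triples that contain two of its edges. Its edges then become independent, and (3.1) applies to the uncovered ones. A walk on one edge contributes $O(\lambda)$, and a walk on two edges contributes $O(\lambda^2+q)$. A 4-cycle contributes $O(q^4)$, $O(q^3)$ or $O(q^2)$ according as none, one, or several of those triples are present. Since $n\lambda\ge1$,
$$\mathbb E_z\operatorname{tr}\bar A^4\le C\{n^2\lambda+n^3(\lambda^2+q)+n^4q^2\}\le Cn^3\lambda^2 .$$
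This proves the bound on $V$.

For $i\ne j$,
$$|W_{ij}|\le\operatorname{codeg}(i,j)+\lambda(\deg i+\deg j)+n\lambda^2 .$$
Each degree is at most twice a Poisson variable of mean $O(n\lambda)$. The common neighbors $k$ for which $ijk$ is a hyperedge are bounded by a Poisson variable of mean at most $2nq$. Given all arrivals containing $i$, the other common neighbors are bounded by twice a Poisson variable of mean at most $2\lambda\deg i$.

Each of these two counts, and also $\lambda\deg i$, is thus a variable $X$ with $\mathbb E_z\exp(X)\le\exp(C+Cn\lambda^2)$. The expected maximum of $n^2$ such variables is at most $C(n\lambda^2+\log n)$. ∎

### Proof of Lemma 2

Let $\sigma=\alpha(H)\cup\alpha(H')$, which has maximum degree at most 8. Count the triples of $H$ and $H'$ with multiplicity. Call one *exposed* if it contains a shared non-root vertex, or if it contains the root and $v\ge1$. Call the others *private*. There are at most $6v$ exposed triples. An edge of $\sigma$ is private if it lies in a private triple, and exposed otherwise.

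A *bridge* is a triple of $[n]$ that has at least two sides in $\sigma$ and is not a private triple. Each edge lies in $O(1)$ bridges. The only triangle of $\sigma$ through a private edge is its own private triple. Hence a bridge with a private side has exactly two sides in $\sigma$.

Condition on the set $\mathcal I$ of bridges that are hyperedges. A given $\mathcal I$ has probability at most $(2q)^{|\mathcal I|}$. Under this conditioning, the variables $Y_T$ for private triples and $A_e$ for exposed edges are all independent. By (3.1), the conditional mean of a private $Y_T$ is

- $\mu z_T+O(q^2)$ if $\mathcal I$ covers none of its sides;
- $O(q)$ if $\mathcal I$ covers one or two sides;
- $O(1)$ if $\mathcal I$ covers all three sides.

Let $\psi$, $\chi$ and $\phi$ be the numbers of private triples of these three kinds. Let $\nu$ be the number of exposed edges covered by $\mathcal I$.

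Suppose there are $N$ exposed triples. Expand the product of their variables $Y_T$, and charge each centering constant as $q^{1/3}$ per side. By (3.1), an uncovered edge contributes $O(q^{1/3})$ if it lies in one pattern. It contributes $O(\max\{q^{1/3},\lambda\})=O(q^{2/3}w)$ if it lies in both. A covered edge contributes at most one. The conditional mean of the product is therefore at most $C^vq^Nw^mq^{-\nu/3}$ in absolute value.

Altogether, the contribution of $\mathcal I$ to $\mathbb E_zY^HY^{H'}$ has absolute value at most
$$\mu^{2|H|}\exp(Csq)\,C^vw^m\cdot C^{|\mathcal I|}q^{|\mathcal I|-\phi-\nu/3}. \tag{B.1}$$
When $z=0$, there is a further factor $(Cq)^\psi$.

**Parts (a) and (b).** Join two bridges if they contain sides of the same private triple, and split $\mathcal I$ into connected clusters. The count $\phi$ is additive over clusters, and $\nu$ is subadditive. The last factor of (B.1) is thus at most the product over clusters $Q$ of
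$$C^{|Q|}q^{\xi(Q)},\qquad \xi(Q)=|Q|-\phi(Q)-\nu(Q)/3 .$$
A cluster with no private side is a single bridge, and it has $\xi\ge0$. In any other cluster, every bridge has two sides in $\sigma$. Then $3\phi+\nu\le2|Q|$, so $\xi\ge|Q|/3$. If also $\nu(Q)=0$, then $\xi$ is an integer, so $\xi\ge1$.

There are at most $vC^t$ possible clusters of size $t$ with $\nu>0$, and at most $sC^t$ others. Their total weight is $O(v+sq)$. Summing the last factor of (B.1) over nonempty $\mathcal I$ therefore gives at most $\exp(O(v+sq))-1$. Since $sq=o(1)$, this proves (b).

If $v=0$, the nonempty sets $\mathcal I$ contribute $O(sq)\mu^{2|H|}$. The empty set has probability $1-O(sq)$, and the conditional mean is then $\prod_T(\mu x_T+O(q^2))$. This proves the second claim of (a). The first follows from the same argument with $H'$ omitted.

**Part (c).** Divide each bridge of $\mathcal I$ equally among its sides in $\sigma$. A covered private edge receives at least $1/2$, and a covered exposed edge receives at least $1/3$. Hence $|\mathcal I|\ge\nu/3+(3\phi+\chi)/2$, and
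$$|\mathcal I|-\phi-\nu/3+\psi\ge(\phi+\chi+\psi)/2\ge(s-3v)_+ .$$
Summing over the at most $C^s$ sets $\mathcal I$ proves (c). ∎

### Proof of Lemma 3

We count embeddings of $\beta$ into the pattern before its links are labeled, with the root fixed. Each embedding receives the required labels with probability at most $(2/n)^v$. It suffices to bound the expected number of embeddings by $C^vL^\kappa B^{v-2m/3}$.

An isolated non-root vertex can be placed by naming a node and one of its links, in $O(BL)$ ways. This is the required factor.

An embedding divides the edges of $\beta$ into *groups*, according to the node whose triple contains them. At each vertex, record which incident edges belong to the same group. Also record the role of the vertex in each of its groups: forward link, backward link, chord or root. There are at most $C^m\le C^v$ records. Two groups sharing a vertex form a *contact*, which the record marks as a chord or as a directed cycle link. The record and the nodes of the groups determine the embedding of all non-isolated vertices.

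Consider a component with $g\ge1$ groups, $t$ contacts, $m'$ edges and $v'$ non-root vertices. Choose a spanning tree of its contact graph containing as many cycle contacts as possible. The first group has at most $s+1$ positions. In the root component, start from the root group, which has one position. Along the tree, a cycle contact determines the next node, and a chord contact leaves at most $B$ choices.

Any $r$ specified distinct chords are all present with probability at most $(3/B)^r$, because $B!/(B-a)!\ge(B/3)^a$ for $a\le B$. This bound applies jointly to the chords of all components.

The $t-g+1$ contacts outside the tree are all chords, with one exception if the component uses the whole cycle. In that case $m'\ge s$, so the lost factor $B$ is at most $2^{m'}$. The component therefore contributes at most $C^{m'}(s+1)B^{g-t-1}$. The factor $s+1$ is absent for the root component.

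Let $h$ be the sum of the numbers of vertices in the groups. Then $t=h-v'$ for a component avoiding the root, and $t=h-v'-1$ for the root component. A group with one edge has two vertices, and a group with two or three edges has three. Hence $h-g\ge2m'/3$.

The contribution is thus at most $C^{m'}LB^{v'-2m'/3}$, with the factor $L$ absent for the root component. Multiplying over components proves the lemma. ∎

### Proof of Lemma 4

An expansion defines a forest. Its roots carry the edges of $\alpha$, and every node carries a pair and the rule applied to it. The children of a branching node carry the pairs produced by its rule. There are $t$ leaves and $g\le t$ branching nodes.

Each pair first appears at a unique node and is passed to at most one child at each step. Therefore two nodes carry different pairs unless one is an ancestor of the other.

We describe a code from which the forest can be rebuilt, given $\mathcal C$. For each triple of $\mathcal C$, in lexicographic order, the code gives its terminal rule, the roles of its vertices and its discarded endpoints. This identifies the pairs at the leaves. Put the leaves in a queue.

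When a node is removed from the queue, one bit says whether it is a non-root node that is the last of its siblings to be removed. If so, the code names one sibling, in at most $2t$ ways. It also gives the parent's rule, the roles of the vertices and the discarded endpoints.

The two known siblings determine the triple of the rule. If there is a third sibling, it carries the remaining side. That side identifies it among the recovered nodes that have no parent yet, since none of these is an ancestor of another. We now know the parent and its pair, and we add it to the queue.

This procedure recovers the whole forest, and hence $\alpha$ and $\omega$. The code contains $O(t)$ bits, $g$ names of siblings and $h$ vertices. There are at most $C^t(2t)^gn^h$ such codes. ∎

### Proof of Lemma 5

Each term of (A.6) is specified by an ordered triple $(i,j,k)$ and one bit saying whether it belongs to the first sum. In the last sum we take $k=j$. The term has monomial $x_ix_jx_k$, and its edges include $ij$ and $ik$.

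Let $\nu\in\mathbb N^n$ have sum $3r$. Let $N(\alpha,\nu)$ count the sequences of $r$ terms whose edges have union $\alpha$ and in whose ordered triples vertex $i$ occurs $\nu_i$ times. Put $\zeta_\nu=\operatorname{Ave}_x\prod_ix_i^{\nu_i}$. Then
$$|a_r(\alpha)|\le\frac{q^r}{r!}\sum_\nu N(\alpha,\nu)|\zeta_\nu| .$$
For a given $\alpha$, the vector $\nu$ is supported on the at most $3r$ vertices of $\alpha$. There are at most $2^{6r}$ such vectors. The Cauchy–Schwarz inequality gives
$$\sum_\alpha a_r(\alpha)^2\le\frac{C^rq^{2r}}{r!^2}\sum_\nu\zeta_\nu^2\sum_\alpha N(\alpha,\nu)^2. \tag{B.2}$$

We bound $N$ in two ways. Listing all $3r$ vertices in order gives
$$\sum_\alpha N(\alpha,\nu)\le2^r\frac{(3r)!}{\prod_i\nu_i!}.$$
Alternatively, fix $\alpha$. For each term, first choose its bit and the directed edge $(i,j)$, in at most $12r$ ways. Then choose $k$ among the neighbors of $i$. If $N(\alpha,\nu)>0$, vertex $i$ has degree at most $2\nu_i$, and it is the first entry of at most $\nu_i$ terms. Hence
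$$N(\alpha,\nu)\le(12r)^r\prod_i(2\nu_i)^{\nu_i}\le C^rr^r\prod_i\nu_i! .$$
The factorials cancel when the two bounds are multiplied, so $\sum_\alpha N(\alpha,\nu)^2\le C^rr^{4r}$.

The same conclusion, and also (B.2), hold for the expansion in triples. There each count is at most $r^r$, and the counts for a fixed $\nu$ sum to at most $(3r)!$.

It remains to sum $\zeta_\nu^2$. For balanced $x$ we have $\prod_i(1+\tau x_i)=(1-\tau^2)^{n/2}$. By symmetry,
$$\sum_{|U|=t}\Big(\operatorname{Ave}_x\prod_{i\in U}x_i\Big)^2$$
is zero for odd $t$, and equals $\binom{n/2}{t/2}^2/\binom nt\le1$ for even $t\le n$. Write $\nu=\mathbf 1_U+2\nu'$. Each $\nu'$ determines $|U|$ and has sum at most $3r/2$. For $r\le n$ this gives
$$\sum_\nu\zeta_\nu^2\le\binom{n+\lfloor3r/2\rfloor}{n}\le(Cn/r)^{3r/2}.$$
Substitution in (B.2) proves both claims. ∎
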